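# Guiding Worker Self-Selection in General Tullock Contests: Equilibrium Guarantees and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In *self-selection in Tullock contests* (SSTC), workers pick crowdsourcing contests and then compete in them. Thach, Chan, Parkes and Lakhani showed that a zero-regret outcome exists and can be found greedily under three assumptions: each worker values all contests equally, enters one contest, and has identity production and cost functions. They left existence in general open.

We study what survives without these assumptions when the technologies are concave. Existence needs only the first. If the first alone is dropped, five workers can already rule out an equilibrium, and deciding existence is strongly NP-complete. Even so, every concave game has an outcome that is an equilibrium *up to one rival per contest*, and a deferred-acceptance algorithm finds one to any prescribed accuracy.

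For linear games with arbitrary values and demands, we give a polynomial-time algorithm with sharper guarantees. Up to a prescribed additive error, a worker whose contests each have at least $p\ge3$ active participants has regret at most a $1/(p-2)$ fraction of her utility. Overall effort is within a factor $1+\sigma/4+O(\sigma^2)$ of optimal, where $\sigma$ is the largest winning probability. The constant $1/4$ is best possible for equilibria.

## 1 Introduction

A crowdsourcing platform runs many contests at once, and its workers are free to choose among them. The platform can suggest where each worker should compete. A useful suggestion keeps *regret* small, so that nobody gains much by going elsewhere. It also keeps *overall effort* high, so that clients receive good solutions.

Both goals become harder when workers differ. One worker is good at design and another at programming, and some have time for several contests. The SSTC model of Thach et al. [18] allows all these differences, but its guarantees cover only a special case. We ask the following.

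> *How close to zero regret can a platform provably get when values, technologies and demands are all heterogeneous?*

**Existing Efforts and Their Limits.** Theorem 2 of [18] states that a greedy procedure, GRAF, finds a pure-strategy Nash equilibrium (PSNE) in polynomial time provided that:

- (A1) each worker has the same value for every contest;
- (A2) each worker enters exactly one contest;
- (A3) production and cost both equal effort.

Their Theorem 3 adds that equilibria maximize effort if, moreover, all workers are identical and there are at least two per contest. For other games, [18] offers experimental evidence and lists PSNE existence as open.

**Our Approach.** A contest's equilibrium is summarized by its total output, which we call its *level*. When contests are interchangeable, all workers prefer lower levels, and load-balancing arguments apply. Otherwise workers rank contests differently, and we use two other tools. The first is deferred acceptance, where we show that a single rejected worker accounts for all of a contest's rejections. The second is a potential whose increase when a worker enters is close to her utility.

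**Contributions.**

1. We prove that a PSNE exists without (A2) and (A3) whenever the contests are interchangeable. We also extend the greedy algorithm to nonlinear technologies and to certain multi-contest demands (Theorem 2). This contains the existence and polynomial-time guarantee of [18].
2. We answer the open existence question in the negative. Without (A1), existence fails and is strongly NP-complete to decide, even under (A2) and (A3) (Theorem 3).
3. With none of the three assumptions, we obtain a PSNE up to one rival per contest, together with an explicit regret bound (Theorem 4).
4. Under (A3) alone, we compute outcomes with regret small relative to each worker's own utility (Theorem 5). We prove an asymptotically tight effort bound for all equilibria, and it extends to these outcomes (Theorem 6).

**Outline.** Section 2 sets up the model. Section 3 treats exact equilibria, Section 4 general games, and Section 5 linear games. Sections 6 and 7 cover related work and open problems. Full proofs are in the supplementary material.

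## 2 Preliminaries

### 2.1 Tullock Contest

Contestant $i$ has value $v_i>0$. Effort $e\ge0$ produces output $q_ie^{r_i}$ at cost $c_ie^{d_i}$, where all parameters are positive. She wins with probability proportional to her output. If all outputs are zero, the winner is uniformly random.

We assume throughout that the technology is *concave*, meaning $\rho_i:=r_i/d_i\le1$. Without this assumption, even a single contest may have no pure equilibrium [11].

The *strength* of $i$ is $t_i=q_i(\rho_iv_i/c_i)^{\rho_i}$. Her *share function* $s_i(x)$, for $x\ge0$, is the unique $s\in(0,1]$ with
$$x=t_i(1-s)^{\rho_i}s^{\rho_i-1},\tag{1}$$
and is $0$ if there is no such $s$. It is continuous, equals $1$ at $0$, decreases strictly while positive, and tends to $0$. Put
$$g_i(s)=v_is(1-\rho_i+\rho_is),\qquad w_i(x)=g_i(s_i(x)),\qquad S_C(x)=\sum_{i\in C}s_i(x).$$

**Theorem 1** ([7, 12, 16]). *A concave contest with participant set $C\neq\emptyset$ has a unique pure equilibrium. Its total output $X(C)$ is the unique solution of $S_C(x)=1$. Contestant $i$ wins with probability $s_i(X(C))$ and has utility $w_i(X(C))$.*

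We call $X(C)$ the *level* and set $X(\emptyset)=0$. A participant with positive share is *active*. Adding participants weakly raises the level, and so weakly lowers the utility of everyone already present.

If $\rho_i=1$, then $s_i(x)=(1-x/t_i)_+$ and $w_i(x)=v_is_i(x)^2$.

### 2.2 Self-Selection in Tullock Contests

There are $n$ contestants and $m$ contests. Every parameter may depend on both the contestant $i$ and the contest $j$, so we write $v_{ij},t_{ij},s_{ij},w_{ij},X_j$, and so on.

In an *outcome* $\mathbf a$, contestant $i$ selects a set $a_i$ of exactly $k_i$ contests, where $1\le k_i<m$ is her *demand*. Let $C_j$ be the set of participants in contest $j$. Write $C+i=C\cup\{i\}$ and $C-i=C\setminus\{i\}$, and define
$$u_{ij}(C)=w_{ij}\big(X_j(C+i)\big),\qquad u_i(\mathbf a)=\sum_{j\in a_i}u_{ij}(C_j).$$
The regret $\mathrm{rgt}_i(\mathbf a)$ is the largest gain $i$ can obtain by changing $a_i$. A PSNE is an outcome in which all regrets are zero.

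A *swap* replaces one $j\in a_i$ by one $h\notin a_i$, and gains $u_{ih}(C_h)-u_{ij}(C_j)$. By pairing dropped contests with added ones, the gain of any deviation is a sum of the gains of at most $k_i$ disjoint swaps.

A game has *homogeneous contests* if no parameter depends on $j$. It is *linear* if $q_{ij}=r_{ij}=c_{ij}=d_{ij}=1$, with values and demands arbitrary. Linear games are the settings SSTC 1 and SSTC 2 of [18].

### 2.3 Platform Objective

The overall effort $OE(\mathbf a)$ is the sum of all equilibrium efforts. Let $\mathrm{OPT}$ be its maximum over outcomes. In a linear game, $OE(\mathbf a)=\sum_jX_j(C_j)$.

## 3 Exact Equilibria in SSTC

### 3.1 Zero-Regret Contestants

Algorithm 1 orders contestants by strength. A contestant of demand $1$ chooses a contest to enter, and one of demand $m-1$ chooses a contest to leave.

> **Algorithm 1: Two-Way GRAF**
>
> **Input:** homogeneous contests, $k_i\in\{1,m-1\}$, and $t_1\ge\dots\ge t_n$.
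> 1. Set $C_j=\{i:k_i>1\}$ for every $j$.
> 2. For $i=1,\dots,n$:
>    - if $k_i=1$, add $i$ to a contest minimizing $X(C_j+i)$;
>    - otherwise, remove $i$ from a contest maximizing $X(C_j)$.

**Theorem 2.** *Consider a concave game with homogeneous contests.*

*(a) For arbitrary $v_i,q_i,r_i,c_i,d_i,k_i$, every sequence of profitable swaps is finite. In particular, a PSNE exists.*

*(b) If all $\rho_i$ are equal and all $k_i\in\{1,m-1\}$, Algorithm 1 returns a PSNE after $O(nm)$ level computations. For $\rho_i=1$ and rational data, this takes polynomial time.*

When $m\le3$, the condition in (b) permits every demand profile.

*Proof Sketch.* A profitable swap lowers the sorted list of levels lexicographically. For (b), we maintain that no processed contestant can reach a lower level by swapping. ∎

### 3.2 Limits of Zero Regret

**Theorem 3.**

*(a) There is a linear game with five contestants, four contests and unit demands that has no PSNE.*

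*(b) Deciding whether a linear game with unit demands has a PSNE is strongly NP-complete.*

*(c) If the efficiencies $q_{ij}$ may also vary, then for every $\alpha\ge1$ there is a game with four contestants and three contests in which, at every outcome, someone can deviate and earn more than $\alpha$ times her current utility.*

*Proof Sketch.* A strong entrant can make a weaker participant inactive without being affected by her. This one-way influence lets us build a cycle of best responses with no consistent solution. For (b), we attach one such cycle to each clause of a formula. ∎

## 4 DEFER: A Deferred-Acceptance Framework for General SSTC

By Theorem 3(c), no fixed multiplicative relaxation of equilibrium works for all games. We instead let each contest name one waitlisted contestant, whom any newcomer must also expect to face.

**Definition 1.** An outcome is an *$\varepsilon$-PSNE up to one rival* if there are sets $L_1,\dots,L_m$, each containing at most one contestant, such that
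$$u_{ij}(C_j)\ \ge\ u_{ih}(C_h\cup L_h)-\varepsilon v_{ih}\qquad\text{for all } i,\ j\in a_i,\ h\notin a_i .$$

The left side is the actual utility, and the same $L_h$ serves for all deviators. Taking $\varepsilon=0$ and all $L_h$ empty gives a PSNE.

Algorithm 2 keeps a target winning probability $b_{ij}$ for each pair. The target determines two quantities:

- the *ask* $A_{ij}=g_{ij}(b_{ij})$;
- the *tolerance* $\theta_{ij}$, which is the right side of (1) at $s=b_{ij}$ if $b_{ij}>0$, and is $\infty$ if $b_{ij}=0$.

> **Algorithm 2: DEFER**
>
> **Input:** a concave game and $\varepsilon\in(0,1]$.
> 1. Set $K=\lceil2/\varepsilon\rceil$, all $b_{ij}=1$, and all $C_j=\emptyset$.
> 2. While some $i$ has $|a_i|<k_i$:
>    - add $i$ to a contest $j\notin a_i$ with the largest ask $A_{ij}$;
>    - while $X_j(C_j)>\min_{l\in C_j}\theta_{lj}$, remove a minimizing $l$ from $C_j$ and lower $b_{lj}$ by $1/K$.

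**Theorem 4.** *Every concave game, with arbitrary values, technologies and demands, has a $0$-PSNE up to one rival. Algorithm 2 returns an $\varepsilon$-PSNE up to one rival after $O(nm/\varepsilon)$ level computations. Its output satisfies*
$$\mathrm{rgt}_i\le k_i\,(3\delta^2+\varepsilon)\max_jv_{ij}\qquad\text{for every } i,$$
*where $\delta=\max_{l,j}s_{lj}(X_j(C_j+l))$ is the largest winning probability that anyone has or could get by entering.*

By Theorem 3(a), one rival cannot be reduced to none. If all $\rho_{ij}=1$ and the data are rational, the running time is polynomial in the input size and $1/\varepsilon$.

*Proof Sketch.* Among a contest's removals, take the last one of maximum tolerance. Everyone who survived that removal stays until the end. Restoring the removed contestant therefore lifts the level above every tolerance the contest ever rejected. ∎

## 5 SWAP: A Potential-Based Framework for Linear SSTC

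In linear games we can bound regret in terms of each worker's own utility. Let $v_{\max}$ be the largest value, and define
$$\Phi_j(C)=2X_j(C)+\sum_{i\in C}u_{ij}(C),\qquad \Phi(\mathbf a)=\sum_j\Phi_j(C_j).$$
Thus $\Phi$ is twice the overall effort plus the workers' total utility.

> **Algorithm 3: SWAP**
>
> **Input:** a linear game, $\varepsilon\ge0$, and any outcome, such as the output of GRAF.
> 1. While some swap raises $\Phi$ by more than $\varepsilon v_{\max}$, perform it.

### 5.1 Low-Regret Contestants

Given an outcome, let $p_j$ be the number of active participants in contest $j$. For $i\in C_j$, let $\pi_{ij}$ be her winning probability and $e_{ij}$ her effort. Set
$$\lambda_{ij}=\frac{1-\pi_{ij}}{p_j-2+\pi_{ij}}\quad\text{if }0<\pi_{ij}<1,\qquad \lambda_{ij}=0\quad\text{otherwise}.$$

**Theorem 5.** *In every linear game, Algorithm 3 terminates. For $\varepsilon>0$ it makes at most $2m/\varepsilon$ swaps and runs in time polynomial in the input size and $1/\varepsilon$. Its output satisfies*
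$$\mathrm{rgt}_i\le\sum_{j\in a_i}\lambda_{ij}\,u_{ij}(C_j)+k_i\varepsilon v_{\max}\qquad\text{for every }i.$$
*Let $R$ be the largest ratio between two values for the same contest. Whenever $\lambda_{ij}>0$,*
$$\lambda_{ij}\le\frac{R}{p_j-1},\qquad \lambda_{ij}u_{ij}(C_j)\le\frac{e_{ij}}{p_j-1},\qquad\text{and, if }p_j\ge3,\quad\lambda_{ij}\le\frac1{p_j-2}.$$

Taking $\varepsilon=0$ shows that such outcomes exist with no additive error. Note that $\lambda_{ij}\le1$ unless $i$ is the weaker of exactly two active participants.

*Proof Sketch.* A participant's marginal contribution to $\Phi_j$ lies between her utility and $1+\lambda_{ij}$ times her utility. ∎

### 5.2 Platform Optimality

Call an outcome *$\sigma$-competitive*, for $0<\sigma<1$, if no contest is empty and no winning probability exceeds $\sigma$.

**Theorem 6.** *Let $\mathbf a$ be a $\sigma$-competitive outcome of a linear game. Suppose that $\mathbf a$ is an output of Algorithm 3, or that it is a PSNE, in which case put $\varepsilon=0$. Then*
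$$\mathrm{OPT}\le\Big(1+\frac{\sigma}{4(1-\sigma)^3}\Big)OE(\mathbf a)+\frac{\varepsilon v_{\max}\sum_ik_i}{4(1-\sigma)}.$$
*Conversely, let $1/\sigma\ge2$ be an integer. There are games satisfying (A1)–(A3) in which every PSNE is $\sigma$-competitive and has $\mathrm{OPT}/OE\ge1+\frac{\sigma}{4(1-\sigma)}-o(1)$ as $n\to\infty$.*

The parameter $\sigma$ can also be bounded from the input alone.

**Corollary 1.** *Normalize $v_{\max}=1$. Suppose each contest has at least $\nu$ contestants who value it at $1-\gamma$ or more, where $0\le\gamma\le1/2$. If $\sigma:=\gamma+2\sqrt{2(m/\nu+\varepsilon)}<1$, then the output of Algorithm 3 is $\sigma$-competitive and satisfies $\mathrm{rgt}_i\le\frac{\sigma}{1-\sigma}u_i+k_i\varepsilon$ for all $i$.*

For example, draw values independently and uniformly from a fixed interval, as in the experiments of [18]. Take $\gamma=(m/n)^{1/3}$ and $\varepsilon\le\gamma^2$. As $n/m\to\infty$, a Chernoff bound gives $\nu=\Omega(\gamma n)$ with high probability. Hence $\sigma=O((m/n)^{1/3})$.

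## 6 Related Work

**Self-Selection in Tullock Contests.** The closest work is that of Thach et al. [18]. Part of it appeared in an extended abstract on the price of anarchy [4]. For identical contestants, their exact optimality theorem is sharper than Theorem 6, which applies to arbitrary values and demands. Bernergård and Wärneryd [2] and Cohen, Rabi and Sela [6] study workers who each pick one of several different contests. The latter also consider heterogeneous agents with linear costs. Elkind, Ghosh and Goldberg [8] study simultaneous contests with equally shared prizes, which are exact potential games.

**Congestion Games.** Theorem 2(a) applies the lexicographic potential known from load balancing [9] and matroid congestion games [1, 17]. The insertion step of Algorithm 1 is that of [9, 18]. Milchtaich [15] showed that weighted congestion games with player-specific payoffs can lack pure equilibria, and the three-player contest in our first counterexample follows the pattern of his example. His payoffs can be chosen freely, whereas ours must arise from Tullock equilibria.

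**Matching and Relaxed Equilibria.** DEFER adapts deferred acceptance [10] with stepwise adjusted asks [14]. Definition 1 is in the spirit of the "up to one good" notion in fair division [3].

**Potentials for Proportional Allocation.** For a fixed participant set, $\Phi_j/2$ is the optimal value of the concave program that Johari and Tsitsiklis [13] use to characterize equilibrium. We study how this value changes with the participant set. Obtaining approximate equilibria from approximate potentials is a standard idea; see, for example, [5].

## 7 Conclusion

Interchangeable contests always admit zero-regret recommendations in concave SSTC, and contest-dependent values can rule them out. In every concave game the failure is limited to one rival per contest. In large linear markets, a platform can make regret and lost effort small at the same time.

**Limitations and Future Work.** We do not cover $r_{ij}>d_{ij}$, which occurs in some experiments of [18]. For nonlinear technologies, our complexity bounds count exact single-contest computations. We have not proved polynomial time for all games in Theorem 2(a). We also leave open whether linear games always have an $\alpha$-approximate PSNE for an absolute constant $\alpha$. The only obstacle in Theorem 5 is the weaker of two active participants.

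## A Supplementary Material

### A.1 Missing Proofs

We drop the contest index when a single contest is under discussion.

#### Proof for Theorem 1

We include the standard derivation to confirm our parametrization. The case $|C|=1$ is immediate, so let $|C|\ge2$.

An equilibrium has at least two positive outputs. Indeed, a sole producer would lower her output, and if nobody produces, a tiny output wins outright. In any profile with two positive outputs, each payoff is concave in the contestant's own output $y$, because the cost $c_i(y/q_i)^{1/\rho_i}$ is convex. First-order conditions are therefore necessary and sufficient.

Let $x$ be the total output and $s=y/x$. For $s>0$, the condition is
$$c_i(sx/q_i)^{1/\rho_i}=\rho_iv_is(1-s),$$
which is (1). Zero output is optimal exactly when $\rho_i=1$ and $x\ge t_i$. Hence equilibria correspond to solutions of $S_C(x)=1$, and there is exactly one. The utility is $v_is-\rho_iv_is(1-s)=g_i(s)$. ∎

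When all $\rho_i=1$, the active participants are the $p$ strongest for some $p$, and $X(C)=(p-1)/\sum_{i\text{ active}}t_i^{-1}$. The level is then computable in polynomial time.

#### Proof for Theorem 2

**(a)** List the number $X(C_j)$ once for each pair $(i,j)$ with $i\in C_j$, and sort the list in decreasing order. Its length is always $\sum_ik_i$.

Suppose $i$ profitably swaps $j$ for $h$, and let $x=X(C_j)$. Since $w_i$ is nonincreasing,
$$X(C_h)\le X(C_h+i)<x.$$
The entries of contest $h$ are below $x$ both before and after the swap. The $|C_j|$ entries of contest $j$, all equal to $x$, become $|C_j|-1$ entries that are at most $x$. So the entries above $x$ are unchanged, and fewer entries equal $x$. The list decreases lexicographically, which can happen only finitely often.

**(b)** With a common $\rho$, equation (1) shows that $t_l\ge t_i$ implies $s_l\ge s_i$ pointwise. Hence
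$$X(C+i)\le X(C+l)\qquad\text{whenever } l<i \text{ and } i,l\notin C.\tag{2}$$
We prove by induction that every processed contestant $l$ satisfies
$$X(C_j)\le X(C_h+l)\qquad\text{whenever } l\in C_j,\ l\notin C_h.\tag{3}$$
Consider step $i$, and let $f$ be the contest it changes. The sets below are those before the step.

*Suppose $i$ is added to $f$.* Then (3) holds for $i$ by the choice of $f$. For $l<i$, only the case $j=f$ can be harmed. In that case, the choice of $f$ and (2) give
$$X(C_f+i)\le X(C_h+i)\le X(C_h+l).$$

*Suppose $i$ is removed from $f$.* Then (3) holds for $i$ because $X(C_j)\le X(C_f)$ for all $j$. For $l<i$, only the case $h=f$ can be harmed. In that case,
$$X(C_j)\le X(C_f)\le X(C_f-i+l).$$

At the end, all demands are met and (3) excludes profitable swaps. ∎

#### Proof for Theorem 3

**(a)** Use the following values, where each dash stands for $10^{-5}$.

| Contestant | I | II | III | IV |
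|---|---|---|---|---|
| 1 | 20 | – | – | 200 |
| 2 | 4000 | 3970 | – | – |
| 3 | 10 | – | 1 | – |
| 4 | – | – | 101 | 400 |
| 5 | – | – | – | 400 |

In a two-person contest with values $a$ and $b$, the level is $ab/(a+b)$ and the first contestant earns $\psi(a,b)=a^3/(a+b)^2$. Further entrants whose values are at most this level are inactive.

Even if everyone enters, the active sets of I, III and IV are $\{1,2\}$, $\{3,4\}$ and $\{4,5\}$. So each contestant has a contest that guarantees her at least $\psi(1,101)=1/10404>10^{-5}$. Thus no PSNE uses a dashed entry.

In a PSNE, the following four equivalences would hold.

- *Contestant 2 is in I iff 1 is not.* In I she earns $\psi(4000,20)<3961$ if 1 is there, and at least $\psi(4000,10)>3980$ otherwise. In II she earns $3970$.
- *Contestant 3 is in I iff 2 is not.* In I she earns at most $\psi(10,4000)=10/160801<1/10404$ if 2 is there, and at least $\psi(10,20)=10/9$ otherwise. In III she earns between $1/10404$ and $1$.
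- *Contestant 4 is in III iff 3 is not.* In III she earns $\psi(101,1)<100$ if 3 is there, and $101$ otherwise. In IV she earns $100$ wherever 1 is.
- *Contestant 1 is in IV iff 4 is not.* In IV she earns $0$ if 4 is there, and $\psi(200,400)=200/9>20$ otherwise. In I her utility lies in $(0,20]$.

Together these give
$$1\in C_{\rm I}\iff2\notin C_{\rm I}\iff3\in C_{\rm I}\iff4\in C_{\rm III}\iff1\notin C_{\rm I},$$
a contradiction.

**(b)** All swaps can be checked in polynomial time, so the problem is in NP. Given a 3SAT formula with $\ell$ clauses, put $H=10^4(2\ell+1)^2$ and build the following game.

- Each literal has a contest and a *guard*, who values that contest at $H$.
- Each variable has a *selector*, who values both of its literal contests at $H$.
- Each clause has its own copy of the game in (a). Contestant 2 of this copy is the *clause player*, and she also values the contests of the clause's literals at $H/2$.

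All other values are $10^{-5}$. Multiplying all values by $10^5$ makes them polynomially bounded integers without changing the equilibria.

The guarantees from (a) still hold, and guards and selectors can secure $H/4$. Hence no best response uses a value of $10^{-5}$.

In a literal contest containing its guard and its selector, the level is $H/2$ and clause players earn $0$. In one containing just its guard and $b\ge1$ clause players, the level is $bH/(2b+1)$. Each clause player there earns
$$\frac{H}{2(2b+1)^2}\ge5000.$$

Suppose a PSNE exists. Declare a literal false if its contest contains the selector. If some clause had only false literals, its clause player would be in contest I or II of her own copy. That copy would then be at a PSNE, contradicting (a). So the formula is satisfied.

Conversely, take a satisfying assignment and form an outcome as follows.

- Put each guard in her contest and each selector in the contest of her false literal.
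- Assign each clause player to a true literal of her clause, minimizing the sum of the squared numbers of clause players per contest.
- In each copy, put 3 in I, put 4 in III, and put 1 and 5 in IV.

Selectors earn $H/4$ in either of their contests. A profitable move of a clause player between true literals would lower the sum of squares, and her other options yield at most $4000$. Contestants 3, 4 and 1 earn $10$, $101$ and $200/9$, while their alternatives yield at most $1$, $100$ and $20$. Guards and the copies of contestant 5 have only alternatives of value $10^{-5}$. So the outcome is a PSNE.

**(c)** Fix $T>4\alpha$. Take unit demands and $r_{ij}=d_{ij}=c_{ij}=1$. Choose $q_{ij}$ to give the following pairs $(t_{ij},v_{ij})$, where each dash stands for $(1/2,\,T^{-2})$.

| Contestant | I | II | III |
|---|---|---|---|
| 1 | $(T^2,\,1)$ | $(1,\,T)$ | – |
| 2 and 3 | $(T,\,1)$ | – | $(1,\,1/T)$ |
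| 4 | $(1,\,T(T^2+1)^2)$ | $(T,\,1)$ | – |

Even if everyone enters, the levels of I, II and III are at most $T$, $1$ and $1/2$. So contestant 1 can secure $1/4$ in I, contestant 4 can secure $1/4$ in II, and contestants 2 and 3 can each secure $1/(4T)$ in III.

Suppose that at some outcome nobody can earn more than $\alpha$ times her utility. Then no dashed entry is used, and there are two cases.

*Contestant 4 is in II.* Contestant 1 would earn $T/(T+1)^2<1/T$ in II, so she is in I. Contestants 2 and 3 would then earn at most $(T+1)^{-2}$ in I, so both are in III. Now contestant 4 earns $1$ and could earn $T$ in I, a contradiction.

*Contestant 4 is in I.* Contestant 1 earns $T$ in II and at most $1$ in I, so she is in II. Contestants 2 and 3 then earn at least $1/4$ in I and at most $1/T$ in III, so both are in I. The level of I is $T/2>1$, so contestant 4 earns $0$, a contradiction. ∎

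#### Proof for Theorem 4

A contestant with target $0$ has infinite tolerance and is never removed. So there are at most $nmK$ removals and at most $nmK+\sum_ik_i$ additions, each followed by one level computation. From now on, sets and asks take their final values unless stated otherwise.

**Claim 1.** *If $j\in a_i$ and $h\notin a_i$, then $u_{ij}(C_j)\ge A_{ij}\ge A_{ih}$.*

*Proof.* The inner loop ensures $X_j(C_j)\le\theta_{ij}$. So the share of $i$ is at least $b_{ij}$, which gives the first inequality.

For the second, we show that throughout the run, every $j\in a_i$ satisfies
$$\big|\{h\notin a_i:A_{ih}>A_{ij}\}\big|\le k_i-|a_i|.$$
A removal of $i$ raises the right side by one and the left side by at most one. An addition lowers the right side by one and leaves it nonnegative. It picks the largest ask outside $a_i$, so it also lowers the left side by one whenever that side is positive. For the newly added contest, the left side is zero. At termination the right side is zero. ∎

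**Claim 2.** *Each contest $h$ has a set $L_h$ with $|L_h|\le1$ such that $Y_h:=X_h(C_h\cup L_h)$ satisfies $w_{ih}(Y_h)\le A_{ih}+\varepsilon v_{ih}$ for all $i$.*

*Proof.* If $i$ was never removed from $h$, then $A_{ih}=v_{ih}$ and the inequality holds for any $L_h$. In particular, if $h$ had no removals, take $L_h=\emptyset$.

Otherwise, let $\tau$ be the largest tolerance that a contestant had at the moment of her removal from $h$. Consider the last removal from $h$ with tolerance $\tau$. Let $l$ be the contestant removed, and let $D$ be the set that remained. Then $X_h(D+l)>\tau$, and every member of $D$ had tolerance at least $\tau$.

A tolerance changes only upon removal, and all later removals from $h$ have tolerance below $\tau$. Hence $D\subseteq C_h$. With $L_h=\{l\}$, we obtain $Y_h>\tau$.

Now suppose $i$ was removed from $h$ at some time. At her last removal, her target was $b_{ih}+1/K$ and her tolerance was at most $\tau$. So $s_{ih}(Y_h)\le b_{ih}+1/K$. Since $0\le g_{ih}'\le2v_{ih}$ on $[0,1]$, the claim follows. ∎

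For $j\in a_i$ and $h\notin a_i$, the two claims give
$$u_{ih}(C_h\cup L_h)\le w_{ih}(Y_h)\le u_{ij}(C_j)+\varepsilon v_{ih}.\tag{4}$$
So the output is an $\varepsilon$-PSNE up to one rival. There are finitely many tuples $(\mathbf a,L_1,\dots,L_m)$, so one of them occurs for arbitrarily small $\varepsilon$. That tuple satisfies Definition 1 with $\varepsilon=0$.

**Claim 3.** *If $h\notin a_i$, then $u_{ih}(C_h)\le w_{ih}(Y_h)+3\delta^2v_{ih}$.*

*Proof.* Write $X=X_h(C_h)$, $x=X_h(C_h+i)$ and $Y=Y_h$. The claim is clear if $x\ge Y$. It is also clear if $\delta\ge1/3$, because $u_{ih}(C_h)\le\delta v_{ih}$.

So assume $X\le x<Y$ and $\delta<1/3$. Then $|C_h|\ge2$, and $L_h=\{l\}$ with $l\notin C_h$. Thus $X>0$ and
$$S_{C_h}(Y)=1-s_l(Y)\ge1-\delta.$$

By (1), a contestant with share $s$ at level $z$ has $zs=t\,(s(1-s))^\rho$, and this also holds when $s=0$. The right side increases with $s$ on $[0,1/2]$. Every member of $C_h$ has share at most $\delta$ at level $X$, so her product $zs$ is no larger at $Y$ than at $X$. Summing over $C_h$ gives $(1-\delta)Y\le X$. Hence
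$$\ln(Y/x)\le\frac{\delta}{1-\delta}\le\frac{3\delta}2.$$

Wherever $s=s_i(z)>0$, differentiating (1) gives
$$-\frac{dw_i}{d\ln z}=\frac{v_i(1-\rho_i+2\rho_is)}{(1-\rho_i)/s+\rho_i/(1-s)}\le v_is\,\frac{1-\rho_i+2\rho_is}{1-\rho_i+\rho_is}\le2v_is.$$
Elsewhere $w_i=0$. On $[x,Y]$ we have $s_i\le\delta$, so
$$w_i(x)-w_i(Y)\le2v_i\delta\cdot\tfrac32\delta=3\delta^2v_i. \qquad ∎$$

By (4) and Claim 3, each swap gains at most $(3\delta^2+\varepsilon)\max_hv_{ih}$. Summing over at most $k_i$ swaps proves the regret bound. ∎

#### Proof for Theorem 5

In a linear contest, $s_i(x)=(1-x/v_i)_+$, and so $2\int_x^\infty s_i=w_i(x)$. Therefore
$$\Phi(C)=2\int_0^\infty\min\{1,S_C(x)\}\,dx\in[0,2v_{\max}].$$
This gives the bound of $2m/\varepsilon$ swaps. For $\varepsilon=0$, termination follows because there are finitely many outcomes. Each value of $\Phi$ is computable in polynomial time.

For $i\notin D$, the marginal contribution of $i$ is
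$$\Delta_i(D):=\Phi(D+i)-\Phi(D)=2\int_0^\infty\min\big\{s_i(x),\,(1-S_D(x))_+\big\}\,dx.\tag{5}$$

**Lemma 1.** *Let $u$ and $\lambda$ be the utility and coefficient of $i$ in the contest $D+i$. Then $u\le\Delta_i(D)\le(1+\lambda)u$.*

*Proof.* Let $Y=X(D+i)$ and $s=s_i(Y)$. We have $S_D+s_i\ge1$ to the left of $Y$ and $S_D+s_i\le1$ to the right. So (5) becomes
$$\Delta_i(D)=u+2\int_0^Y(1-S_D(x))_+\,dx.$$
This proves the lower bound. The integral vanishes if $s=1$, since then $Y=0$. It also vanishes if $s=0$, since then $S_D(Y)=1$.

Suppose $0<s<1$. Let $p$ be the number of active participants in $D+i$. Let $G=\sum_l1/v_l$, summed over the active rivals of $i$. Then
$$YG=\sum_l(1-s_l(Y))=p-2+s.\tag{6}$$
For $x\le Y$, we have $S_D(x)\ge1-s+(Y-x)G$. Using $Y=v_i(1-s)$ and $u=v_is^2$, we get
$$2\int_0^Y(1-S_D)_+\le\frac{s^2}{G}=\frac{s^2Y}{p-2+s}=\lambda u. \qquad ∎$$

For the output of Algorithm 3, write $\Delta_{ij}=\Phi_j(C_j+i)-\Phi_j(C_j-i)$. A swap of $j\in a_i$ for $h\notin a_i$ changes $\Phi$ by $\Delta_{ih}-\Delta_{ij}$. The stopping rule and Lemma 1 give
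$$u_{ih}(C_h)\le\Delta_{ih}\le\Delta_{ij}+\varepsilon v_{\max}\le(1+\lambda_{ij})u_{ij}(C_j)+\varepsilon v_{\max}.\tag{7}$$
Summing over the disjoint swaps of a deviation proves the regret bound.

It remains to bound $\lambda$. By (6), $\lambda=1/(v_iG)\le R/(p-1)$. The effort of $i$ is $e=sY$, so
$$\lambda u=\frac{es}{p-2+s}\le\frac e{p-1}.$$
For $p\ge3$, the bound $\lambda\le1/(p-2)$ is immediate from the definition. ∎

#### Proof for Theorem 6

Put $\beta=(1-\sigma)/\sigma$. Every share $s_l\le\sigma$ satisfies $1-s_l\ge\beta s_l$. By (6), $p-2+s\ge\beta(1-s)$ in any $\sigma$-competitive outcome. Hence
$$1+\lambda_{ij}\le\frac1{1-\sigma}.\tag{8}$$

**Lemma 2.** *Let $D\ne\emptyset$ have level $X$ and all shares at most $\sigma$. For every $i\notin D$,*
$$w_i(X(D+i))\ge(1-\sigma)^2w_i(X)\qquad\text{and}\qquad\Delta_i(D)\ge(1-\sigma)w_i(X).$$

*Proof.* Since $\sigma<1$, we have $X>0$. Assume $s_0:=s_i(X)>0$, as otherwise there is nothing to prove. Then $Y=X(D+i)$ lies in $(X,v_i)$. Write $Y=(1+y)X$ and $s=s_i(Y)\in(0,1)$.

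Each active $l\in D$ has
$$s_l(Y)=\big(s_l(X)-(1-s_l(X))y\big)_+\le s_l(X)(1-\beta y)_+ .$$
Summing gives $0<1-s\le(1-\beta y)_+$, so $y\le s/\beta$. Also $s=s_0-(1-s_0)y\ge s_0-y$. Together these yield $s\ge(1-\sigma)s_0$, which proves the first inequality.

On $[X,v_i]$, the integrand of (5) is nonnegative and concave, because $S_D$ is convex and at most $1$ there. It equals $s$ at $Y$. Comparing it with the triangle of height $s$ gives
$$\Delta_i(D)\ge s(v_i-X)=v_iss_0\ge(1-\sigma)w_i(X). \qquad ∎$$

**Lemma 3.** *For every set $B$ and every $x\ge0$, we have $4(X(B)-x)\le\sum_{i\in B}w_i(x)$.*

*Proof.* We may assume $Y:=X(B)>x$. For each active $i\in B$, the AM–GM inequality gives
$$w_i(x)=\frac{\big((v_i-Y)+(Y-x)\big)^2}{v_i}\ge4(Y-x)\,s_i(Y).$$
These shares sum to one. ∎

**Upper bound.** Let $x_h=X_h(C_h)$ be the levels in $\mathbf a$. For $j\in a_i$ and $h\notin a_i$, we claim
$$w_{ih}(x_h)\le\frac{u_{ij}(C_j)}{(1-\sigma)^2}+\frac{\varepsilon v_{\max}}{1-\sigma}.\tag{9}$$
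For a PSNE, this follows from the first inequality of Lemma 2. For the output of Algorithm 3, it follows from the second inequality together with (7) and (8). Inequality (9) also holds trivially when $h=j$.

Take an optimal outcome. For each $i$, match her contests there bijectively with $a_i$, matching common contests to themselves. Apply Lemma 3 to each contest $h$ of the optimal outcome with $x=x_h$, and then apply (9):
$$4\big(\mathrm{OPT}-OE(\mathbf a)\big)\le\frac{\sum_iu_i(\mathbf a)}{(1-\sigma)^2}+\frac{\varepsilon v_{\max}\sum_ik_i}{1-\sigma}.$$
Finally, for $i\in C_j$,
$$u_{ij}(C_j)=\frac{x_j\pi_{ij}^2}{1-\pi_{ij}}\le x_j\pi_{ij}\frac\sigma{1-\sigma}.$$
Thus $\sum_iu_i(\mathbf a)\le\frac{\sigma}{1-\sigma}OE(\mathbf a)$, which completes the upper bound.

**Lower bound.** Let $\kappa=1/\sigma$. Take two contests, $2\kappa$ strong contestants of value $1$, and $n-2\kappa$ weak contestants of value $1-\sigma$.

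A contest with more than $\kappa$ strong contestants has level above $1-\sigma$. A contest with at most $\kappa$ has level at most $1-\sigma$. So every PSNE puts exactly $\kappa$ strong contestants in each contest. The weak contestants are then inactive, the outcome is $\sigma$-competitive, and $OE=2(1-\sigma)$.

Putting all strong contestants in one contest and all weak ones in the other gives overall effort
$$\Big(1-\frac\sigma2\Big)+(1-\sigma)\Big(1-\frac1{n-2\kappa}\Big).$$
Its ratio to $2(1-\sigma)$ tends to $1+\frac{\sigma}{4(1-\sigma)}$. ∎

#### Proof for Corollary 1

For $i\in C_j$, Lemma 1 and Theorem 5 give
$$\Delta_{ij}\le u_{ij}(C_j)+e_{ij}=v_{ij}\pi_{ij}\le\pi_{ij}.$$
Hence $\sum_i\sum_{j\in a_i}\Delta_{ij}\le m$.

Fix a contest $h$. Some contestant $i$ with $v_{ih}\ge1-\gamma$ has $\sum_{j\in a_i}\Delta_{ij}\le m/\nu$. Then $u_{ih}(C_h)\le m/\nu+\varepsilon$, by Lemma 1 if $h\in a_i$ and by (7) otherwise. Her share $s$ in $C_h+i$ is therefore at most $\sqrt{2(m/\nu+\varepsilon)}$. In particular $s<1$, so $C_h\neq\emptyset$.

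The level of $C_h+i$ is at least $(1-\gamma)(1-s)\ge1-\gamma-s$. Since all values are at most $1$, every share in $C_h+i$ is at most $\gamma+s$. If $i\notin C_h$, deleting her raises the other shares by nonnegative amounts that sum to $s$. In either case, every share in $C_h$ is at most $\gamma+2s\le\sigma$.

The regret bound now follows from Theorem 5 and (8). ∎
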